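# Limits of Multi-model Ensemble Conformal Prediction with Overlapping Groups in Dynamic Environments

Claude

*Autonomous unpublished manuscript*

## Abstract

An online conformal ensemble should follow whichever model currently gives the smallest prediction sets, and it should keep the coverage that its models already have. We determine how quickly it can adapt when coverage is required on $d$ overlapping groups. Suppose that each model's error count on each group stays within $D$ of its nominal value. The shortest window on which an ensemble can track the best model, while converging to nominal coverage on every group, is $\kappa D$ up to a factor $\mathcal O(d\log d)$. Here $\kappa$ is a condition number of the group membership matrix. In the worst case it is polynomial in $d$ for two categorical attributes, exponential for three, and $d^{(1/2+o(1))d}$ for arbitrary groups. The lower bound uses two models, applies to every randomized set predictor, and holds even when both models have exact coverage on every batch being compared. We also give an ensemble with strongly adaptive regret in set size and vanishing coverage error on all groups.

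## 1 Introduction

A prediction set is useful when it contains the true label at a prescribed rate and contains few other labels. Adaptive conformal prediction secures the first property under distribution shift [Gibbs and Candès, 2021]. The second depends on the underlying model, and the best model may change over time.

Hajihashemi and Shen [2024] therefore select among several models online. Their algorithm, SAMOCP, has regret $\mathcal O(\sqrt{|I|}\ln T)$ on every interval $I$, and its marginal coverage error vanishes under a smoothness condition on its weights. Two improvements suggest themselves. First, the regret concerns the pinball loss of miscoverage levels, which does not control set size. Padding a model's sets with labels that never occur leaves this loss unchanged. Second, if each model is calibrated on several subpopulations, the ensemble should be too. We show how far these two improvements can be made together. The answer depends on how the subpopulations overlap.

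**Related work:** Strongly adaptive regret [Daniely et al., 2015] was brought to conformal prediction by Bhatnagar et al. [2023]. Online coverage on overlapping groups is attainable for a single model [Bastani et al., 2022; Ramalingam et al., 2025; Bharti et al., 2026]. For several models, Gasparin and Ramdas [2024] and Hegazy et al. [2025] favor small sets at an inflated miscoverage level. Lai and Raskutti [2026] bound static size regret and marginal undercoverage, assuming that one mixture of models is feasible in every round. None of these works combines group coverage with size regret on every interval.

Two lines of impossibility results are closest to ours. Blum et al. [2018] ask whether combining fair experts preserves fairness across disjoint groups, and show that shifting-regret algorithms cannot guarantee this. Their learner must follow an expert. Ours may output any set, and disjoint groups then cause little difficulty. Mannor et al. [2009] show that a learner cannot compete with a comparator that is feasible only in hindsight. Srinivas [2025] and Yeh et al. [2026] prove conformal results of this kind, and Liakopoulos et al. [2019] restore positive results by requiring feasibility on short windows. We borrow the two-continuation argument of Mannor et al. Their comparator may be temporarily infeasible by a constant fraction of the comparison period. In our construction, no model is ever off on any group by more than a $d^{-(1/2+o(1))d}$ fraction of that period.

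**Contributions.**

**I)** We prove a lower bound, for every system of groups, on the time that any ensemble needs to adapt without losing long-run coverage.

**II)** We introduce **G**roup-**R**epaired **M**ulti-model **O**nline **C**onformal **P**rediction (GRMOCP), which matches this bound up to $\mathcal O(d\log d)$. A second tuning has strongly adaptive regret in set size.

**III)** We evaluate the bound for two attributes, three attributes, and arbitrary groups. We also determine the order of the coverage error caused by adapting too quickly.

## 2 Preliminaries

Fix a miscoverage level $\alpha\in(0,1/2]$, labels $[K]$, a horizon $T\ge2$, and $M\ge2$ models. A *group system* is a matrix $A\in\{0,1\}^{d\times N}$. Its rows are the groups, and its distinct columns are the membership *patterns* that can occur. The first row is all ones and represents the whole population.

At time $t$, the ensemble sees a pattern $a_t$ and the models' sets $C_t^1,\dots,C_t^M$. It outputs any set $C_t\subseteq[K]$, possibly at random, and then sees the label $Y_t$. Write
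$$s_t=|C_t|/K,\qquad err_t=\mathbb I[Y_t\notin C_t],$$
and define $s_t^m$ and $err_t^m$ in the same way for model $m$. The input sequence is fixed in advance, and expectations are over the ensemble's randomness unless stated otherwise.

A sequence is *$D$-valid* if
$$G_t^m:=\sum_{\tau\le t}a_\tau(err_\tau^m-\alpha)\quad\text{satisfies}\quad\|G_t^m\|_\infty\le D\quad\text{for all }m\text{ and }t\le T.\tag{1}$$
Online calibration supplies guarantees of this form. For $d=1$, adaptive conformal inference with step size $\eta\le 1$ gives $D=\mathcal O(1/\eta)$. For general groups, the algorithm of Ramalingam et al. [2025] gives $D=\mathcal O(\sqrt{dT})$.

We measure an ensemble by its size regret on intervals $I\subseteq[T]$ and by its coverage error:
$$Reg(I)=\sum_{t\in I}\mathbb E[s_t]-\min_m\sum_{t\in I}s_t^m,\qquad CovE(T)=\frac{\|G_T\|_\infty}{T},\qquad G_t=\sum_{\tau\le t}a_\tau(\mathbb E[err_\tau]-\alpha).$$
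For $d=1$, this is the coverage error of Hajihashemi and Shen [2024].

Fix a tolerance $\delta\in(0,1)$. An ensemble *tracks at scale $n$* if $Reg(I)\le\delta|I|$ whenever $|I|\ge n$, on every $D$-valid sequence. The *adaptation time* $n^*(A,D)$ is the least $n$ for which there are ensembles, one for each horizon, that track at scale $n$ and have $CovE(T)\to0$ uniformly over $D$-valid sequences.

Our results are expressed through
$$\kappa=\kappa(A):=\max\big\{\|z\|_1:\ \|Az\|_\infty\le1,\ \text{the columns indexed by }\operatorname{supp}z\text{ are linearly independent}\big\}.\tag{2}$$
This number is finite and at least $1$. It is a relative of the Hoffman constant and the circuit imbalance measures of linear programming [Hoffman, 1952; Ekbatani et al., 2022].

## 3 Methodology

Subsection 3.1 shows that groups cost nothing against a fixed model. Subsection 3.2 gives the lower bound for dynamic environments, and Subsection 3.3 gives the matching algorithm.

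### 3.1 Group Coverage in Static Environments

Suppose that a model is drawn from weights $p_t$. Define
$$e_t=\sum_m p_t^m\,err_t^m,\qquad \bar s_t=\sum_m p_t^m s_t^m,\qquad Mov(J)=\sum_{t,t+1\in J}\|p_{t+1}-p_t\|_1.$$
Given $\theta\in(0,1)$, split time into blocks of length $\ell$. In a block starting at $t_0$, use exponential weights that include the current sizes:
$$p_t^m\propto\exp\Big(-\epsilon\sum_{\tau=t_0}^{t}s_\tau^m\Big),\qquad\epsilon=\frac{\ln M}{\theta\ell}.\tag{3}$$
The next two statements follow from standard calculations (see A.1).

**Lemma 1.** *(a) On a $D$-valid sequence, for any weights and any interval $J$,*
$$\Big\|\sum_{t\in J}a_t(e_t-\alpha)\Big\|_\infty\le D\,(2+Mov(J)).$$
*(b) Under (3), each block $J$ satisfies $\sum_{t\in J}\bar s_t-\min_m\sum_{t\in J}s_t^m\le\theta\ell$ and $Mov(J)\le\theta^{-1}\ln M$.*

With a single block, the regret is at most $\theta T$ and $CovE(T)\le D(2+\theta^{-1}\ln M)/T$, whatever the groups are. Restarting gives adaptivity, with a coverage bound that no longer decays in $T$.

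**Proposition 1.** *For every group system and $4/\delta\le n\le T$, some ensemble tracks at scale $n$ with $CovE(T)=\mathcal O\big(D\ln M/(\delta^2n)\big)$ on all $D$-valid sequences.*

### 3.2 A Lower Bound in Dynamic Environments

One might hope to remove this residual error by occasionally enlarging or shrinking a set. The following theorem shows when no such correction exists (see A.2).

**Theorem 1.** *Let $1/\alpha$ be an integer, $K$ be even, $M=2$, and $D\ge2d+4$. Let $n\le\kappa D/\alpha$ be a positive multiple of $2/\alpha$, and let $[T]$ consist of consecutive batches of length $n$. Suppose that an ensemble has $Reg(I)\le\delta n$ on each batch $I$ of every $D$-valid sequence. Then some $D$-valid sequence has*
$$CovE(T)\ge\frac1\kappa\Big(\frac\alpha4-2\delta-\frac2K\Big).\tag{4}$$
*In particular, $CovE(T)\ge\alpha/(8\kappa)$ when $\delta\le\alpha/32$ and $K\ge32/\alpha$.*

*The proof uses only sequences in which each model has miscoverage exactly $\alpha$ on every pattern occurring in every batch.*

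By the last sentence, following the best model in each batch is itself a $D$-valid strategy. The benchmark therefore meets the coverage requirement that no online ensemble can meet. The ensemble may know the batch boundaries and all future patterns.

The construction exploits the difference between groups and patterns. When the patterns in use are linearly independent, long-run coverage on every group forces long-run coverage on every pattern. A model, however, can deviate by about $\kappa D$ errors on the patterns while showing only $D$ on the groups. It can thus move a constant fraction of its errors from one half of a batch to the other. The ensemble does not know in which half an error saves more width, so it must spend too many errors in total.

The models can be realized by a standard calibration rule. Give score $0$ to the labels in the desired set and score $1$ to the others. The group-conditional update of Ramalingam et al. [2025], started at threshold $1/2$, uses the threshold $1/2+\eta\langle G_{t-1}^m,a_t\rangle$. For $\eta<1/(2dD)$, this stays in $(0,1)$ and returns exactly the desired sets.

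### 3.3 A Matching Ensemble in Dynamic Environments

GRMOCP divides time into epochs and usually samples a model from $p_t$. With probability $\rho_t$, it makes a *repair* by outputting the full or the empty set. As in Blackwell's approachability theorem [Blackwell, 1956], the accumulated coverage error determines the direction of the repair.

> **Algorithm 1: GRMOCP**
>
> **Require:** rules for the weights $p_t$, the epochs, and the repair probabilities $\rho_t$.
>
> Set $G_0=0$. For $t\in[T]$:
> 1. Observe $a_t$ and the models' sets, and compute $p_t$.
> 2. If $t$ starts an epoch, set $\mu=G_{t-1}$.
> 3. Set $\lambda_t=\langle\mu,a_t\rangle$.
> 4. With probability $\rho_t$, output $[K]$ if $\lambda_t\ge0$ and $\emptyset$ if $\lambda_t<0$. Otherwise output $C_t^m$ with $m\sim p_t$.
> 5. Observe $Y_t$ and set $G_t=G_{t-1}+a_t\big((1-\rho_t)e_t+\rho_t\mathbb I[\lambda_t<0]-\alpha\big)$.

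The models may be badly miscalibrated on individual patterns forever, so correcting each pattern separately could require repairs in a constant fraction of rounds. Only the part of the error that is visible on the groups needs repair. We use two rules, each with a parameter $B$ that bounds this part.

- **Scale rule.** A round with $\lambda_t\ne0$ has class $\lfloor\log_2|\lambda_t|\rfloor$. Put $\rho_t=1$ on the first $Q=\lceil2B/(\alpha\theta)\rceil$ rounds of each class in the epoch, and $\rho_t=\theta$ on all other rounds.
- **Pattern rule.** If $t$ is the $k$th occurrence of its pattern in the epoch, put $\rho_t=\min\{1,B/(\alpha k)\}$.

The scale rule matches Theorem 1 (see A.3 and A.4).

**Theorem 2.** *For every group system, GRMOCP can be tuned to track at a scale*
$$n=\mathcal O\Big(\frac{\kappa D\,d\ln(2d)\ln M}{\alpha\delta^4}\Big),$$
*with $CovE(T)\le\sqrt{dn/T}$ on every $D$-valid sequence and for every $T$.*

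**Corollary 1.** *Fix $M\ge2$, an integer $1/\alpha\ge2$, a tolerance $\delta\le\alpha/32$, and an even $K\ge32/\alpha$. For every group system and every $D\ge2d+4$,*
$$\frac{\kappa D}{2\alpha}\le n^*(A,D)\le\mathcal O\big(\kappa D\,d\ln(2d)\big).$$

The pattern rule gives a guarantee of the same form as SAMOCP's, now for set size and for all groups, with no condition on the weights (see A.5).

**Theorem 3.** *Let $\Phi=3N\kappa D(1+\ln T)/\alpha$. GRMOCP can be tuned so that every $D$-valid sequence satisfies*
$$Reg(I)=\mathcal O\big(\sqrt{\Phi|I|\ln(MT)}\big)\quad\text{for all }I\subseteq[T],\qquad CovE(T)\le\sqrt{2d\Phi/T}.$$

The factor $\sqrt{\kappa D}$ is necessary. Under the assumptions of Corollary 1, suppose that $Reg(I)\le b\sqrt{|I|}$ with $b\le\sqrt{\alpha\kappa D}/46$. For $n=2\lfloor\kappa D/2\rfloor/\alpha\ge\kappa D/(2\alpha)$, we have $b\sqrt n\le\alpha n/32$. Theorem 1 then forces a coverage error of at least $\alpha/(8\kappa)$ at every horizon divisible by $n$.

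The barrier depends on coverage being two-sided, as it is in the guarantees for SAMOCP and for group-conditional calibration. It disappears if overcoverage is free (see A.5).

**Proposition 2.** *Some ensemble has the regret bound of Theorem 3 with $\Phi=3dD(1+\ln T)/\alpha$, and has $G_t\le0$ coordinatewise at all times, on every $D$-valid sequence.*

## 4 Examples

Groups often come from categorical attributes, such as region, age band, and device type. Each attribute partitions the population and contributes one group for each of its values. Passing from two attributes to three changes the order of the adaptation time (see A.6).

**Theorem 4.** *Among systems with $d$ groups, the largest value of $\kappa$ is:*

1. *at most $d^2$ for one or two attributes;*
2. *between $2^{\lfloor(d-5)/3\rfloor}$ and $d^22^d$ for three attributes and $d\ge8$;*
3. *$d^{(1/2+o(1))d}$ for arbitrary groups.*

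Part 3 rests on the ill-conditioned matrices of Alon and Vu [1997]. Table 1 combines Theorem 4 with Section 3, using $N\le d^2$, $N\le d^3$, and $N\le2^d$, respectively.

**Table 1:** Worst-case cost of adapting while keeping long-run group coverage. The last column omits logarithmic factors in $T$.

| Groups | Adaptation time | Optimal coefficient in strongly adaptive size regret |
|---|---|---|
| At most two attributes | $\mathcal O(Dd^3\log d)$ | at most $\sqrt D\,\mathrm{poly}(d)$ |
| Three attributes | $D\,2^{\Theta(d)}$ | $\sqrt D\,2^{\Theta(d)}$ |
| Arbitrary | $D\,d^{(1/2+o(1))d}$ | $\sqrt D\,d^{(1/4+o(1))d}$ |

Logarithmically many groups already make the error in Proposition 1 unavoidable.

**Corollary 2.** *Fix $M,\alpha,\delta,K$ as in Corollary 1. Let $n$ be a multiple of $2/\alpha$ that divides $T$, and let $6\lceil\log_2n\rceil+14\le D<\alpha n$. There is a three-attribute system with $3\lceil\log_2(\alpha n/D)\rceil+5$ groups on which every ensemble that tracks at scale $n$ has, for some $D$-valid sequence,*
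$$CovE(T)\ge\frac{D}{512\,n}.$$
*The optimal coverage error for this system is therefore $\Theta(D/n)$.*

Two cases illustrate the bound. For $D=\sqrt T$ and $\mathcal O(\log T)$ groups, keeping the models' own coverage rate $\mathcal O(T^{-1/2})$ requires $n=\Omega(T)$. Alternatively, suppose that size regret obeys SAMOCP's bound $\mathcal O(\sqrt{|I|}\ln T)$, with a constant independent of the groups and of $D$. The ensemble then tracks at scale $\mathcal O(\ln^2T)$. With both $d$ and $D$ of order $\log\log T$, its coverage error can be forced to $\Omega(1/\ln^2T)$, although each model's error is $\mathcal O(\log\log T/T)$.

If the ensemble keeps its marginal coverage, the error includes undercoverage. Indeed, the coordinates of $G_T$ belonging to one attribute sum to the marginal coordinate. If $\|G_T\|_\infty\ge x$ and the marginal coordinate has magnitude at most $x/2$, some group has at least $x/(2d)$ excess errors.

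## Conclusion

Strongly adaptive multi-model prediction extends to set size and to overlapping groups, but its speed is limited by the conditioning of the group system. The adaptation time is $\kappa D$ up to a factor $\mathcal O(d\log d)$, and three categorical attributes can make it exponential in the number of groups. Neither static regret nor one-sided coverage has this cost. We have not determined whether the factor $d\log d$ in Theorem 2 or the factor $N$ in Theorem 3 is necessary, and we have not optimized the dependence on $\alpha$, $\delta$, and $M$.

## A Proofs

### A.1 Proof of Lemma 1 and Proposition 1, Slowly Moving Weights

For $J=[t_0,t_1]$, summation by parts gives
$$\sum_{t\in J}a_t(e_t-\alpha)=\sum_m\Big(p_{t_1}^mG_{t_1}^m-p_{t_0}^mG_{t_0-1}^m-\sum_{t=t_0}^{t_1-1}(p_{t+1}^m-p_t^m)G_t^m\Big).$$
Part (a) follows from (1).

For part (b), let $W_t$ be the normalizing constant in (3), with $W_{t_0-1}=M$. By Jensen's inequality,
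$$W_{t-1}/W_t=\sum_mp_t^me^{\epsilon s_t^m}\ge e^{\epsilon\bar s_t}.$$
Multiplying over the block and bounding $W_{t_1}$ below by any one of its terms gives regret at most $\ln M/\epsilon=\theta\ell$. The path $p^m(x)\propto p_t^me^{-xs_{t+1}^m}$, $0\le x\le\epsilon$, joins $p_t$ to $p_{t+1}$. Its derivative has $\ell_1$ norm at most $1$, because sizes lie in $[0,1]$. Hence $Mov(J)\le\epsilon\ell=\theta^{-1}\ln M$.

For Proposition 1, take $\theta=\delta/2$ and $\ell=\lfloor\delta n/4\rfloor\ge\delta n/8$. An interval with $|I|\ge n$ consists of full blocks and at most $2\ell$ other rounds. Thus $Reg(I)\le\theta|I|+2\ell\le\delta|I|$. There are at most $2T/\ell$ blocks, so $CovE(T)\le2D(2+\theta^{-1}\ln M)/\ell$. ∎

### A.2 Proof of Theorem 1, Lower Bound for Every Ensemble

**Patterns.** Let $z$ attain the maximum in (2). Its support has at most $d$ elements. Put $q=1/\alpha$ and $h=\alpha n/2\le\kappa D/2$.

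Tijdeman [1980] shows that for any finite probability vector $f$, there is a sequence of indices in which the number $c_i(k)$ of occurrences of $i$ among the first $k$ terms satisfies $|c_i(k)-kf_i|\le1$ for all $i,k$. Apply this to $f_i=|z_i|/\kappa$ on the support of $z$, and keep the first $h$ terms.

A *cell* is a run of $q$ rounds with the same pattern. The first half of each batch consists of $h$ cells in the order just chosen. The second half consists of the same cells in reverse order. Call pattern $i$, and its cells and rounds, *active* if $z_i>0$. Let $h_+$ be the number of active cells in a half. Replacing $z$ by $-z$ if necessary, we may assume
$$h_+\ge h/2=\alpha n/4.\tag{5}$$

**Labels and models.** The labels are independent, with $Y_t$ uniform on $[k_t]$. In the *main environment*,
$$k_t=\begin{cases}K/2&\text{on active rounds in the first half of a batch,}\\K&\text{on active rounds in the second half,}\\1&\text{on all other rounds.}\end{cases}$$
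Each model outputs $[k_t]$, except that it outputs $\emptyset$ on the first two rounds of certain cells. Model 1 does this in the active cells of the first half and the inactive cells of the second half. Model 2 does it in all the remaining cells.

**Validity.** The nominal number of errors in a cell is $\alpha q=1$, so each cell contributes an excess of $+1$ or $-1$. The two halves of a batch cancel on each pattern, which proves the last claim of the theorem.

At any cell boundary, the accumulated excess of model 1 on pattern $i$ is $\operatorname{sign}(z_i)c_i(k)$, for some $k\le h$ common to all patterns. In the second half, this holds because the order is reversed. This excess is within $1$ of $kz_i/\kappa$, and model 2 has the opposite excess. An unfinished cell contributes at most $2$ in absolute value. Therefore
$$\|G_t^m\|_\infty\le\frac h\kappa\|Az\|_\infty+d+2\le D.$$
The bound holds for every realization of the labels and every choice of the numbers $k_t$.

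**Excess errors in one batch.** From now on, expectations also average over the labels. The assumed regret bound survives this averaging, because the models' sizes are deterministic. A set $C$ contains a fresh label with probability at most $|C|/k_t$, so
$$\mathbb E[s_t]\ge\frac{k_t}{K}\big(1-\mathbb E[err_t]\big).\tag{6}$$

Fix a batch. Let $h_++u$ and $h_++v$ be the ensemble's expected numbers of errors on the active rounds of its two halves, in the main environment. By (6), the ensemble's total expected size in the batch is at least
$$\tfrac12\big((q-1)h_+-u\big)+\big((q-1)h_+-v\big).$$
Model 2 has total size at most $\tfrac12qh_++(q-2)h_++n/K$. Hence
$$\delta n\ge\frac{h_+-u}{2}-v-\frac nK.\tag{7}$$

Now consider an alternative environment, in which $k_t=1$ throughout the second half of this batch and nothing else changes. Everything observed up to the midpoint has the same distribution as before, so $u$ is unchanged. The ensemble's expected size in the batch is at least $\tfrac12((q-1)h_+-u)$. Model 1 has size at most $\tfrac12(q-2)h_++n/K$. Hence
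$$\delta n\ge\frac{h_+-u}{2}-\frac nK.\tag{8}$$
Adding (7) and (8) and using (5), we find that every batch of the main environment satisfies
$$u+v\ge n\Big(\frac\alpha4-2\delta-\frac2K\Big).$$

**From patterns to groups.** Let $U_i$ be the ensemble's total expected excess on pattern $i$ in the main environment. Summing over batches gives $\|U\|_1\ge T(\alpha/4-2\delta-2/K)$. The support of $U$ lies in that of $z$, so (2) gives $\|AU\|_\infty\ge\|U\|_1/\kappa$. Finally, $AU$ is the average of $G_T$ over the label sequences. By convexity of the norm, some fixed label sequence satisfies (4). ∎

### A.3 Two Lemmas on Repairs

The first lemma is a standard polyhedral decomposition. It isolates the part of the pattern errors that the groups can see.

**Lemma 2.** *For every $z\in\mathbb R^N$, there is a vector $z'$ such that $Az'=Az$, each $z_i'$ lies between $0$ and $z_i$, and $\|z'\|_1\le\kappa\|Az\|_\infty$.*

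**Proof.** Consider the polyhedron
$$\{x:\ Ax=Az,\ \ x_iz_i\ge0\text{ for all }i,\ \ x_i=0\text{ whenever }z_i=0\}.$$
It contains $z$ and contains no line. Thus $z=z'+z''$, where $z'$ is a convex combination of vertices and $z''$ lies in the recession cone. Each vertex is supported on linearly independent columns, so (2) gives the norm bound. Both $z'$ and $z''$ obey the sign constraints, which puts $z_i'$ between $0$ and $z_i$. ∎

For an epoch $J$, let $Z_J=\sum_{t\in J}(G_t-G_{t-1})$.

**Lemma 3.** *Suppose that every epoch $J$ satisfies $\|\sum_{t\in J}a_t(e_t-\alpha)\|_\infty\le B/\kappa$. Under either repair rule,*
$$\|G_T\|_2^2\le\sum_J\|Z_J\|_2^2.\tag{9}$$
*With $H=4d\log_2(4d)$, the expected number of repairs in an epoch satisfies*
$$\sum_{t\in J}\rho_t\le\begin{cases}\theta|J|+HQ&\text{under the scale rule,}\\NB(1+\ln T)/\alpha&\text{under the pattern rule.}\end{cases}\tag{10}$$

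**Proof.** For (9), it suffices to show $\langle\mu,Z_J\rangle\le0$ in each epoch, since then $\|\mu+Z_J\|_2^2\le\|\mu\|_2^2+\|Z_J\|_2^2$. Define
$$\Delta=\sum_{t\in J}\lambda_t(e_t-\alpha),\qquad\gamma_t=\begin{cases}\lambda_te_t&\text{if }\lambda_t\ge0,\\|\lambda_t|(1-e_t)&\text{if }\lambda_t<0.\end{cases}$$
Step 5 of Algorithm 1 gives $\langle\mu,Z_J\rangle=\Delta-\sum_{t\in J}\rho_t\gamma_t$. We must therefore prove
$$\sum_{t\in J}\rho_t\gamma_t\ge\Delta.\tag{11}$$
Since $\alpha\le1/2$,
$$\gamma_t\ge0\qquad\text{and}\qquad\gamma_t\ge\lambda_t(e_t-\alpha)+\alpha|\lambda_t|.\tag{12}$$

Suppose that pattern $i$ occurs $\nu_i$ times in $J$. Let $\pi_i=(A^\top\mu)_i$, which is the value of $\lambda_t$ on those rounds. Let $z_i$ and $\Gamma_i$ be the sums of $e_t-\alpha$ and of $\gamma_t$ over them. Apply Lemma 2 to $z$. Together with (12), it gives
$$\|z'\|_1\le B,\qquad\Delta=\langle\mu,Az'\rangle=\sum_i\pi_iz_i',\qquad\Gamma_i\ge\max\{0,\ \pi_iz_i+\alpha|\pi_i|\nu_i\}.\tag{13}$$

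*Pattern rule.* We show that pattern $i$ contributes at least $\pi_iz_i'$ to the left side of (11). This is immediate when $\pi_iz_i'\le0$. Otherwise $\pi_iz_i\ge\pi_iz_i'>0$, and by (13) the contribution is at least
$$\min\Big\{1,\frac{B}{\alpha\nu_i}\Big\}\Gamma_i\ge\min\{\pi_iz_i,\ B|\pi_i|\}\ge\pi_iz_i'.$$
Summing over $i$ proves (11).

*Scale rule.* If no class has more than $Q$ rounds, then $\rho_t=1$ whenever $\lambda_t\neq0$, and (12) gives (11).

Otherwise, let $c$ be the highest class with more than $Q$ rounds, and put $\Lambda=2^c$. Call a round *high* if $|\lambda_t|\ge2\Lambda$, and *low* otherwise. All high rounds have $\rho_t=1$. Let $\Gamma$ be the sum of $\gamma_t$ over them. Every pattern satisfies $\pi_iz_i'\le\max\{0,\pi_iz_i\}\le\Gamma_i$. Using this for the high patterns and $\|z'\|_1\le B$ for the low ones gives
$$\Delta\le\Gamma+2\Lambda B.$$

If $\Delta\le\Gamma$, then (11) holds. If $\Delta>\Gamma$, then (12) on the high rounds gives $\sum_{\text{low}}\lambda_t(e_t-\alpha)\ge\Delta-\Gamma>0$. Applying (12) on the low rounds, which include class $c$, now gives
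$$\sum_{\text{low}}\gamma_t\ge\alpha\sum_{\text{low}}|\lambda_t|\ge\alpha\Lambda Q.$$
Every round has $\rho_t\ge\theta$, so
$$\sum_{t\in J}\rho_t\gamma_t\ge\Gamma+\theta\alpha\Lambda Q\ge\Gamma+2\Lambda B\ge\Delta.$$

*Number of repairs.* For the pattern rule, (10) follows from the harmonic sum. For the scale rule, we show that an epoch has at most $H$ classes. Bounds of this kind go back to a lemma of Goemans [see Radzik, 1992], and we include a counting proof.

Choose $r$ classes of the same parity, where $r$ is at least half the number of classes, and take one pattern from each. In decreasing order, each of their values $|\pi_i|$ is more than twice the next, and so exceeds the sum of all later ones. The $2^r$ subset sums of these patterns therefore have distinct inner products with $\mu$. They all lie in $\{0,\dots,r\}^d$, so $2^r\le(r+1)^d$. This inequality fails at $r=2d\log_2(4d)$, where $2^{r/d}=16d^2>r+1$. Since $r/\log_2(r+1)$ is increasing, we conclude that $r<H/2$. ∎

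### A.4 Proof of Theorem 2 and Corollary 1, Adaptation Time

Use the weights (3), their blocks as epochs, and the scale rule. Set
$$\theta=\delta/6,\qquad B=\kappa D(2+\theta^{-1}\ln M),\qquad\ell=\lceil HQ/\theta\rceil,\qquad n=\lceil4\ell/\delta\rceil.$$
This $n$ has the stated order, and Lemma 1 verifies the hypothesis of Lemma 3.

A repair increases the normalized size by at most $1$. By Lemma 1(b) and (10), a full block has regret at most $2\theta\ell+HQ\le\delta\ell/2$. Hence $Reg(I)\le\delta|I|/2+2\ell\le\delta|I|$ whenever $|I|\ge n$.

For coverage, $\|Z_J\|_2^2\le d|J|^2\le d\ell|J|$. Equation (9) gives $\|G_T\|_2^2\le d\ell T\le dnT$, which proves Theorem 2 and the upper bound in Corollary 1.

For the lower bound, put $n_0=2\lfloor\kappa D/2\rfloor/\alpha\ge\kappa D/(2\alpha)$. An ensemble that tracks at a scale at most $n_0$ satisfies the hypothesis of Theorem 1 for batches of length $n_0$. If $M>2$, duplicate one of the two models. Its worst-case coverage error is then at least $\alpha/(8\kappa)$ at every multiple of $n_0$, and does not tend to zero. ∎

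### A.5 Proof of Theorem 3 and Proposition 2, Strongly Adaptive Regret

We use the following result of Daniely and Mansour [2019] on experts with switching costs. For losses $s_t^m\in[0,1]$, a horizon $T$, and a cost $\Phi\ge1$, there is an online rule for weights $p_t$ such that every interval $I$ satisfies
$$\sum_{t\in I}\bar s_t+\Phi\,Mov(I)-\min_m\sum_{t\in I}s_t^m=\mathcal O\big(\sqrt{\Phi|I|\ln(MT)}\big).\tag{14}$$

Use these weights. If the current epoch began at $t_0$, start a new one at the first $t$ with $Mov([t_0,t])>1$. Each epoch then has movement at most $1$, so the bound in Lemma 1(a) is at most $3D$. Use the pattern rule with $B=3\kappa D$. Lemma 3 applies and bounds the expected number of repairs in an epoch by $\Phi$.

Between two consecutive epoch starts, the weights move by more than $1$. Thus $I$ meets at most $2+Mov(I)$ epochs, and
$$\sum_{t\in I}\mathbb E[s_t]\le\sum_{t\in I}\bar s_t+\Phi\,Mov(I)+2\Phi.$$
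If $|I|\ge\Phi\ln(MT)$, the regret bound follows from (14). For shorter intervals it follows from $Reg(I)\le|I|$.

For coverage, $\|Z_J\|_\infty\le\min\{|J|,3D+\Phi\}$ and $3D\le\Phi$. Hence $\|Z_J\|_2^2\le2d\Phi|J|$, and (9) completes the proof of Theorem 3.

For Proposition 2, use the same weights and epochs with the smaller value of $\Phi$, and always repair with the full set. Let $k_{t,j}$ count the rounds of group $j$ in the current epoch, up to and including $t$. Put
$$\rho_t=\max_{j:\,a_{t,j}=1}\min\{1,\ 3D/(\alpha k_{t,j})\}.$$
Each epoch again has at most $\Phi$ expected repairs, so the regret argument is unchanged.

Consider any initial part of an epoch. Suppose that group $j$ has $\nu$ rounds in it, over which $e_t-\alpha$ sums to $v$. By Lemma 1(a), $v\le3D$. If $v\le0$, repairs only lower the excess. If $v>0$, they remove at least
$$\min\{1,\ 3D/(\alpha\nu)\}\,(\alpha\nu+v)\ge v$$
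expected errors. Summing over epochs gives $G_t\le0$. ∎

### A.6 Proof of Theorem 4 and Corollary 2, Condition Numbers

**Upper bounds.** Let $z$ be feasible in (2), with support of size $r\le d$. Choose $r$ rows that form an invertible submatrix with these columns. Its determinant is a nonzero integer. By Cramer's rule, $\|z\|_1$ is at most $d^2$ times the largest absolute value of a minor of this submatrix.

Hadamard's inequality bounds these minors by $d^{d/2}$ in general. With three attributes, each column has four ones, and the bound is $2^d$. With at most two attributes, we may avoid the all-ones row, because it is a sum of other rows. What remains is a partition matrix or the incidence matrix of a bipartite graph. Both are totally unimodular, so $\kappa\le d^2$.

**Three attributes.** For $r\ge1$, take patterns $x_1,\dots,x_{r+1}$, $w_1,\dots,w_r$, $y_1,\dots,y_r$, and one further pattern $o$. Besides the whole population, define the groups
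$$S_0=\{x_1\},\qquad E_i=\{x_i,w_i\},\qquad F_i=\{w_i,y_i\},\qquad S_i=\{x_i,y_i,x_{i+1}\}\qquad(1\le i\le r).$$
Assign the $S_i$ with even $i$ and the $F_i$ with odd $i$ to the first attribute. Assign the other $S_i$ and $F_i$ to the second, and all $E_i$ to the third. The groups within each attribute are disjoint. Complete each attribute to a partition by adding one remainder group. The resulting system $A_r$ has $3r+5$ groups.

Use the name of each pattern for its coordinate in $z$. If $\|A_rz\|_\infty\le1$, then
$$|x_1|\le1,\qquad|w_i|\le|x_i|+1,\qquad|y_i|\le|x_i|+2,\qquad|x_{i+1}|\le2|x_i|+3.$$
By induction, $|x_i|\le2^{i+1}-3$. The coordinates other than $o$ therefore have total absolute value at most $2^{r+4}-3$. The all-ones row bounds $|o|$ by this total plus $1$. Hence $\|z\|_1\le2^{r+5}$, which also shows that the columns of $A_r$ are linearly independent.

Conversely, take $x_i=(-2)^{i-1}$, $w_i=-x_i$, and $y_i=x_i$, and choose $o$ so that all coordinates sum to zero. The sum on $S_0$ is $1$, the sum on the first attribute's remainder group is $-1$, and every other group sum is $0$. Since $|x_{r+1}|=2^r$,
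$$2^r\le\kappa(A_r)\le2^{r+5}.\tag{15}$$
Taking $r=\lfloor(d-5)/3\rfloor$ and adding unused attribute values proves part 2. Allowing further patterns cannot decrease $\kappa$.

**Arbitrary groups.** Alon and Vu [1997] prove that the largest absolute value of an entry of $S^{-1}$, over invertible $S\in\{0,1\}^{r\times r}$, is $r^{(1/2+o(1))r}$. Take an extremal $S$ with $r=d-1$, and let $x$ be a column of $S^{-1}$ containing such an entry. Put
$$A=\begin{pmatrix}1&\mathbf 1^\top\\0&S\end{pmatrix},\qquad z=\begin{pmatrix}-\mathbf 1^\top x\\x\end{pmatrix}.$$
Then $A$ is invertible and $Az$ is a standard basis vector. Thus $\kappa(A)\ge\|x\|_\infty=d^{(1/2+o(1))d}$, which matches the upper bound $d^{2+d/2}$.

**Corollary 2.** Use $A_r$ with $r=\lceil\log_2(\alpha n/D)\rceil\ge1$. The assumption on $D$ gives $2d+4=6r+14\le D$. By (15),
$$\alpha n/D\le\kappa(A_r)\le64\,\alpha n/D.$$
The first inequality allows us to apply Theorem 1, and the second gives $CovE(T)\ge\alpha/(8\kappa)\ge D/(512n)$. Proposition 1 gives the matching upper bound when $n\ge4/\delta$. For smaller $n$, choosing the smallest of the $M$ sets in each round suffices, since $CovE(T)\le1=\mathcal O(D/n)$. ∎
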